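# Adaptive Density Estimation with Normal Measurement Error of Unknown Variance: Optimal Rates at All Noise Levels

Claude

*Autonomous unpublished manuscript*

*Abstract:* A density is to be estimated from data with an additive normal error of known mean and unknown variance $\sigma^2$. Its Fourier transform is assumed to be of exact order $|t|^{-\beta}$, $\beta>1/2$, on average over each octave. We construct an estimator which uses no information on $\sigma^2$ or on the density class, and bound its risk uniformly in $\sigma^2\in[0,\infty)$. This removes the iterated logarithms which Meister (2006) pays for adaptation. Under a mild condition on the class constants, we determine the minimax risk, up to constant factors, for every compact interval of variances and every sample size $n\ge6$. In particular, uniform consistency over $\sigma^2\le\sigma_n^2$ is possible exactly when $\sigma_n^2=o(\ln n)$. For very small unknown variances the optimal rate is polynomial, with an elbow at $\beta=(11+\sqrt{113})/8$.

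*Key words and phrases:* Adaptation, deconvolution, errors-in-variables, minimax rates, unknown noise level.

## 1. Introduction

In density deconvolution one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

and wants to recover the common density $f$ of the $X_j$. All $X_j$ and $\varepsilon_j$ are independent. In this paper the errors are $\mathrm N(\mu,\sigma^2)$ with known $\mu$, so we take $\mu=0$. The variance $v=\sigma^2\ge0$ is unknown, and there are no replicates or direct observations of the error.

To identify $f$, one must exclude a normal factor in its Fourier transform $\psi_f$. Meister (2006) does so through the class

$$\mathcal F=\{f\text{ density}:\ C_1|t|^{-\beta}\le|\psi_f(t)|\le C_2|t|^{-\beta}\text{ for all }|t|\ge T\},$$

with $C_2>C_1>0$, $T>0$ and $\beta>1$. When $\beta$, $C_1$ and an upper bound for $v$ are known, his estimator has a mean integrated squared error (MISE) of order at most

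$$\rho_n=\begin{cases}(\ln n)^{1/2-\beta},&\beta<5/2,\\ (\ln\ln n)(\ln n)^{-2},&\beta=5/2,\\ (\ln n)^{-2},&\beta>5/2.\end{cases}$$

His lower bound matches $\rho_n$ except at $\beta=5/2$. When none of these quantities is known, his Theorem 2 has the extra factor $(\ln\ln n)^{3\beta-3/2}$ for $\beta<5/2$ and $(\ln\ln n)^4$ for $\beta\ge5/2$. Its constant depends on $v$ in an unspecified way.

We allow all $\beta>1/2$ and prove our upper bounds over the larger class

$$\mathcal F^*=\Big\{f\text{ density}:\ C_1^2\int_k^{2k}t^{-2\beta}dt\le\int_k^{2k}|\psi_f(t)|^2dt\le C_2^2\int_k^{2k}t^{-2\beta}dt\ \text{ for all }k\ge T\Big\}.$$

Here $\psi_f$ may have arbitrarily large zeros. For suitable parameters, $\mathcal F^*$ contains the uniform density, the triangular density, or an equal mixture of two different translates of a Laplace density. None of these lies in any class $\mathcal F$.

We show that a single estimator, given no parameters, attains $\rho_n$ over $\mathcal F^*$ for every fixed $v$. More generally, we bound its risk for all $v\ge0$ with a constant that does not depend on $v$. Under the non-degeneracy condition (N) of Section 2, we prove matching lower bounds over $\mathcal F$ at all noise levels. Two frequencies determine the risk: one up to which $\psi_f$ can be estimated, and a higher one up to which its energy can be detected. They have the same order for fixed $v>0$, but differ by a power of $n$ for very small $v$.

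The closest other work is that of Matias (2002) and Butucea and Matias (2005). The latter combine smoothness classes with a one-sided lower bound on $|\psi_f|$, and their tuning uses the class parameters. Their classes differ from ours and are not covered here. Butucea, Matias and Pouet (2008) adapt to the index of a stable error whose scale is known. Kim and Sen (2026) estimate the variance of the largest normal component at the rate $\ln\ln n/\ln n$, under compact support or under moment conditions and a one-sided Fourier bound. Known variances that change with $n$ appear in Fan (1992) and in Delaigle and Meister (2008); the latter obtain consistency for known variances of order $o(\ln n)$. We are not aware of an earlier minimax result for unknown variance that covers all noise levels.

Several ingredients are borrowed. Diggle and Hall (1993) choose a cut-off from the size of the empirical characteristic function, and Jin and Cai (2007) choose in this way the frequency at which a normal variance is estimated. Our energy statistics, and the resolution they permit, come from the estimation of quadratic functionals (Bickel and Ritov (1988), Butucea (2007)). The definition of $\mathcal F^*$ resembles the self-similarity condition of Giné and Nickl (2010). In the lower bound, we move a normal factor between signal and error as Butucea and Matias (2005) and Meister (2006) do. We combine this with random phases and the mixture method of Ingster (see Ingster and Suslina (2003)).

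## 2. Adaptive Estimation

We write $\|\cdot\|$ for the $L_2(\mathbb R)$-norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $\beta,C_1,C_2,T$, and in particular not on $n$ or $v$.

Let $n\ge6$ and $\mathcal D=\{1,2,4,\dots\}$. Form three disjoint subsamples of size $m=\lfloor n/3\rfloor$, with empirical characteristic functions $\hat\varphi_1,\hat\varphi_2,\hat\varphi_3$. The characteristic function of $Y_1$ is $\varphi(t)=\psi_f(t)e^{-vt^2/2}$. We estimate $|\varphi(t)|^2$ by

$$W_l(t)=\frac{m|\hat\varphi_l(t)|^2-1}{m-1}\in[-1,1].$$

Let $I\subseteq[0,\infty)$ be a closed interval known to contain $v$. A completely unknown variance corresponds to $I=[0,\infty)$.

*Step 1: a working frequency.* Put

$$S(k)=\max\Big\{1,\ nk^{-1/2}\int_k^\infty (k/t)^2W_1(t)\,dt\Big\}.$$

Let $\hat k$ be the smallest $k\in\mathcal D$ for which $S(32k)^2\le S(k)$ or $k\ge n^2$.

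*Step 2: the variance.* With $k=\hat k$ and $w\ge0$, put

$$U_-(w)=\int_k^{2k}e^{wt^2}W_2(t)\,dt,\qquad U_+(w)=\int_{4k}^{8k}e^{wt^2}W_2(t)\,dt,\qquad a(w)=\frac{\sqrt k}{n}e^{66wk^2}.$$

Let $\tilde v$ be the smallest $w\in\{0,k^{-2},2k^{-2},\dots\}$ with $U_-(w)\le U_+(w)+a(w)$. It exists because $|U_\pm(w)|\le4ke^{64wk^2}$. Let $\hat v$ be the point of $I$ nearest to $\tilde v$.

*Step 3: the cut-off.* Let $\hat\omega$ be the largest $\omega\in\mathcal D$ with $\omega\le\hat k$ and

$$Z(\omega):=\int_{\omega/2}^{\omega}W_2(t)\,dt\ \ge\ \frac{\omega}{n}e^{\hat v\omega^2}.$$

Set $\hat\omega=1$ if there is none. With $\Pi z=z/\max\{1,|z|\}$, the estimator is

$$\hat f_{n,I}(x)=\frac1{2\pi}\int_{-\hat\omega}^{\hat\omega}e^{-itx}\,\Pi\big(e^{\hat vt^2/2}\hat\varphi_3(t)\big)\,dt,\qquad \hat f_n=\hat f_{n,[0,\infty)}.\tag{1}$$

Step 1 stops when the logarithm of an empirical signal-to-noise ratio is about to halve. Step 2 deconvolves until two frequency bands carry about the same energy. The unknown class parameters change the ratio of these energies by a bounded factor only, so they move $\hat v$ by $O(k^{-2})$. In contrast, comparing $|\varphi(k)|$ with a misspecified power of $k$, as in Meister (2006), costs $k^{-2}\ln k$. The numerical constants are chosen for the proofs and have not been tuned for practical use.

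The estimation frequency and the detection frequency are, with $\gamma=2\beta-1/2$,

$$K=K_n(v)=\min\{x\ge1:x^{2\beta}e^{vx^2}\ge n\},\qquad L=L_n(v)=\min\{x\ge1:x^{\gamma}e^{vx^2}\ge n\}.\tag{2}$$

Both are nonincreasing in $v$. We have $K\le n^{1/(2\beta)}$ and $K\le L\le n^{1/\gamma}\le n^2$. The defining inequalities are equalities if $K>1$ and $L>1$, respectively. For $x\ge1$ put

$$\Lambda(x)=\begin{cases}x^{5-2\beta},&\beta<5/2,\\1+\ln x,&\beta=5/2,\\1,&\beta>5/2,\end{cases}\qquad G(x)=x^{-4}\Lambda(x).$$

Then $G$ is decreasing, while $x^{2\beta-1}G(x)$ is nondecreasing and at least $1$. Our rate is

$$r_n(v)=K^{1-2\beta}+L^{-4}\Lambda(L).$$

In Lemmas 1–4 we assume $f\in\mathcal F^*$, $v\in I$ and $T\ge2$. The last assumption is harmless for upper bounds, since increasing $T$ enlarges $\mathcal F^*$.

**Lemma 1.** *Let $u\ge0$ lie in $L_1(\mathbb R)\cap L_2(\mathbb R)$, and put $U=\int uW_l$, $Q=\int u|\varphi|^2$ and $\tau=\|u\|/n$. Then $\mathrm EU=Q$, $\operatorname{Var}U\lesssim\tau Q+\tau^2$ and $\mathrm E|U|\lesssim Q+\tau$. For $a\ge0$ with $Q+a>0$,*

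$$\mathrm P(|U-Q|\ge Q/2+a)\lesssim\tau/(Q+a).$$

**Lemma 2.** *For all $k\in\mathcal D$, $\mathrm P(\hat k=k)\lesssim(k/L)^\gamma$. If $L\ge32T$, then $\mathrm P(\hat k>L/16)\lesssim e^{-vL^2/4}$.*

**Lemma 3.** *Put $\Delta=(\hat v-v)\hat k^2$. There is a constant $\kappa\ge1$, depending only on the class, such that for all $k\in\mathcal D$ with $k\ge T$ and all $x\ge0$,*

$$\mathrm P(\Delta>x\mid\hat k=k)\lesssim e^{-2x},\qquad \mathrm P(\Delta<-\kappa\mid\hat k=k)\lesssim n^{-1}k^\gamma e^{70vk^2}.$$

*In particular, with $\Delta_+=\max\{\Delta,0\}$,*

$$\mathrm E\big[(1+\Delta_+^2)e^{\Delta_+}\mid\hat k=k\big]\lesssim1.\tag{3}$$

**Lemma 4.** *We have*

$$B:=\mathrm E\,\hat\omega^{1-2\beta}\lesssim K^{1-2\beta},\qquad V:=\mathrm E\big[n^{-1}\hat\omega e^{\hat v\hat\omega^2}\mathbf 1\{\hat\omega\ge T\}\big]\lesssim K^{1-2\beta}.$$

For lower bounds, the constants must leave some room inside $\mathcal F$.

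*Condition* (N): Some density $f_*$ satisfies the inequalities defining $\mathcal F$ with constants $C_1'>C_1$ and $C_2'<C_2$. Outside a bounded interval, $\psi_{f_*}$ is twice continuously differentiable, and its first two derivatives are $O(|t|^{-\beta})$.

This holds whenever $T^\beta>(\beta+1)C_1$. To see this, choose $C\in(C_1,C_2)$ with $(\beta+1)C\le T^\beta$. Take the even function which is $1$ at zero, linear on $[0,T]$, and equal to $Ct^{-\beta}$ for $t\ge T$. It is convex on $[0,\infty)$ and square integrable, so by Pólya's criterion it is the Fourier transform of a density. Thus (N) follows from the assumption of either Theorem 1 or Theorem 4 of Meister (2006).

For an arbitrary estimator $\tilde f_n$, write $R_n(v)=\sup_{f\in\mathcal F}\mathrm E_{f,v}\|\tilde f_n-f\|^2$.

**Lemma 5.** *Under* (N), *$R_n(v)\gtrsim K^{1-2\beta}$ for all $n\ge6$ and $v\ge0$.*

**Lemma 6.** *Assume* (N) *and $\beta\ge5/2$. There is $c_0\in(0,1]$, depending only on the class, such that for all $n\ge6$, $v\ge0$ and $0\le\delta\le\min\{v,c_0L^{-2}\}$,*

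$$R_n(v)+R_n(v-\delta)\gtrsim\delta^2\Lambda(L).$$

Our main result concerns a completely unknown variance.

**Theorem 1.** *Let $\beta>1/2$, $C_2>C_1>0$ and $T>0$. For all $n\ge6$ and $v\ge0$, the estimator $\hat f_n$ in* (1) *satisfies*

$$\sup_{f\in\mathcal F^*}\mathrm E_{f,v}\|\hat f_n-f\|^2\lesssim r_n(v).$$

*Put $\ell=\max\{1,(\ln n)/v\}$. Uniformly in $v\ge n^{-1/(2\beta)}$, the order of $r_n(v)$ is*

| $\beta<5/2$ | $\beta=5/2$ | $\beta>5/2$ |
|---|---|---|
| $\ell^{1/2-\beta}$ | $\ell^{-2}(1+\ln\ell)$ | $\ell^{-2}$ |

*Uniformly in $0\le v\le n^{-4/(4\beta-1)}$,*

$$r_n(v)\asymp n^{-(2\beta-1)/(2\beta)}+n^{-8/(4\beta-1)}.\tag{4}$$

For fixed $v>0$ the table gives $\rho_n$. So the rate which Meister (2006) obtains from knowledge of $\beta$, $C_1$ and a variance bound needs none of these. The next theorem establishes optimality, and also measures the value of prior information on $v$.

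**Theorem 2.** *Let $\beta>1/2$ and assume* (N). *Let $n\ge6$ and $I=[v_0,v_1]$ with $0\le v_0\le v_1<\infty$. Put $K_1=K_n(v_1)$ and $L_1=L_n(v_1)$. Then, for both $\mathcal H=\mathcal F$ and $\mathcal H=\mathcal F^*$,*

$$\inf_{\tilde f_n}\ \sup_{v\in I}\ \sup_{f\in\mathcal H}\mathrm E_{f,v}\|\tilde f_n-f\|^2\ \asymp\ K_1^{1-2\beta}+\min\{v_1-v_0,\,L_1^{-2}\}^2\Lambda(L_1).$$

*This order is attained by $\hat f_{n,I}$. If $\beta<5/2$ or $v_1-v_0\gtrsim L_1^{-2}$, it is also attained by $\hat f_n$, which does not use $I$.*

For a fixed interval of positive length, the minimax rate is therefore $\rho_n$. In particular, the factor $\ln\ln n$ at $\beta=5/2$ is necessary. The choice $v_0=v_1$ gives the known-variance rate $K^{1-2\beta}$. Hence, for $\beta<5/2$, an unknown variance costs at most a constant factor at every noise level.

**Corollary 1.** *Let $\beta>1/2$ and assume* (N).

(i) *Some estimator has MISE tending to zero uniformly over $f\in\mathcal F^*$ and $v\in[0,v_n]$ if and only if $v_n=o(\ln n)$. In that case $\hat f_n$ is such an estimator.*

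(ii) *The minimax risk over $f\in\mathcal F^*$ and $v\in[0,n^{-4/(4\beta-1)}]$ has the order* (4), *and $\hat f_n$ attains it.*

*Both statements also hold for $\mathcal F$.*

Part (i) locates the threshold behind the impossibility theorem of Meister (2006), whose proof uses the variance $n$. In part (ii), the second term of (4) dominates exactly when $\beta>(11+\sqrt{113})/8\approx2.70$. Beyond this point an unknown variance costs a power of $n$, and the rate becomes slower as $\beta$ grows. The reason is that a smoother target reaches the sampling noise at a lower frequency, which makes a small normal factor harder to detect.

An estimator designed for one particular variance may beat $\rho_n$ at that variance. One may therefore ask whether the semi-uniform formulation of Meister (2006), with $v$ fixed and constants depending on $v$, allows a better rate. It does not.

**Theorem 3.** *Let $\beta>1/2$ and assume* (N). *For every sequence of estimators, $\limsup_{n\to\infty}R_n(v)/\rho_n>0$ for Lebesgue-almost every $v>0$.*

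## 3. Proofs

Write $\psi=\psi_f$. For $f\in\mathcal F^*$ and $x\ge1$, summation over octaves and $|\psi|\le1$ give

$$\|\psi\|\lesssim1,\qquad\int_x^\infty|\psi|^2\lesssim x^{1-2\beta},\qquad\int_0^xt^4|\psi(t)|^2dt\lesssim\Lambda(x).\tag{5}$$

If a $\mathcal D$-valued random variable $N$ satisfies $\mathrm P(N=k)\lesssim(k/x)^\gamma$ for all $k\in\mathcal D$, then

$$\mathrm E(x/N)^{2\beta-1}\lesssim1+\sum_{k\in\mathcal D,\,k\le x}(k/x)^{1/2}\lesssim1.\tag{6}$$

**Proof of Lemma 1.** The variable $U$ is a U-statistic with kernel $H(y,z)=\int u(t)\cos(t(y-z))\,dt$, and its mean is $Q$. We have

$$\mathrm EH(Y_1,Y_2)^2\le J:=\iint u(s)u(t)|\varphi(t-s)|^2\,ds\,dt\le\|u\|^2\|\varphi\|^2.$$

By the Cauchy–Schwarz inequality,

$$\mathrm E\big(\mathrm E[H(Y_1,Y_2)\mid Y_1]\big)^2\le\iint u(s)u(t)|\varphi(s)\varphi(t)\varphi(t-s)|\,ds\,dt\le Q\sqrt J.$$

The variance formula for U-statistics and (5) yield

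$$\operatorname{Var}U\le\frac{4Q\sqrt J}{m}+\frac{2J}{m(m-1)}\lesssim\tau Q+\tau^2.$$

The bound on $\mathrm E|U|$ follows. With $y=\tau/(Q+a)$, Chebyshev's inequality bounds the probability by a multiple of $\min\{1,y+y^2\}\le2y$. ∎

**Proof of Lemma 2.** Put $s(k)=nk^{-1/2}\int_k^\infty(k/t)^2|\varphi(t)|^2dt$. The weight in this integral has norm $\sqrt{k/3}$, so Lemma 1 gives

$$\mathrm ES(k)\lesssim1+s(k),\qquad\mathrm P\big(S(k)\le s(k)/2\big)\lesssim1/s(k).\tag{7}$$

Let $k'=\max\{k,T\}$. Restricting the integral to $[k',2k']$ for the lower bound, and using (5) for the upper bound, we get

$$nk^{-\gamma}e^{-4vk'^2}\lesssim s(k)\lesssim nk^{-\gamma}e^{-vk^2},\qquad k\ge1.\tag{8}$$

The first assertion is trivial unless $L\ge4T$ and $k\le L/128$. In that case $n=L^\gamma e^{vL^2}$, $k<n^2$ and $\max\{32k,T\}\le L/4$. With $z=(L/k)^\gamma$, (7) and (8) show that

$$s(32k)\gtrsim ze^{3vL^2/4},\qquad\mathrm ES(k)\lesssim ze^{vL^2}.$$

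If $\hat k=k$, then $S(32k)\le s(32k)/2$ or $S(k)\ge s(32k)^2/4$. By (7) and Markov's inequality, both events have probability $\lesssim1/z$.

For the second assertion, take $k\in\mathcal D\cap(L/32,L/16]$. Then $k\ge T$, and (8) gives $s(32k)\lesssim1$ and $s(k)\gtrsim e^{vL^2/2}$. If $\hat k>L/16$, then $S(32k)^2>S(k)$. Hence $S(k)\le s(k)/2$ or $S(32k)\ge(s(k)/2)^{1/2}$. Again by (7) and Markov's inequality, this has probability $\lesssim e^{-vL^2/4}$. ∎

**Proof of Lemma 3.** Since $\hat v$ lies between $v$ and $\tilde v$, we may assume $\hat v=\tilde v$. The second subsample is independent of $\hat k$, so we treat $k\ge T$ as fixed.

Let $Q_\pm(w)=\mathrm EU_\pm(w)$. These are the integrals of $|\psi(t)|^2e^{(w-v)t^2}$ over the two bands. The integral of $|\psi|^2$ over either band is $\asymp k^{1-2\beta}$. Therefore

$$Q_+/Q_-\gtrsim e^{12(w-v)k^2}\quad(w\ge v),\qquad Q_-/Q_+\gtrsim e^{12(v-w)k^2}\quad(w\le v).$$

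Choose $\kappa\ge1$ so that the respective ratio is at least $6$ when $|w-v|k^2\ge\kappa$. For both statistics, the quantity $\tau$ of Lemma 1 satisfies

$$\tau\le2a(w)e^{-2wk^2}.\tag{9}$$

*Upper tail.* We may assume $x\ge\kappa+1$. Take the grid point $w$ with $(w-v)k^2\in(x-1,x]$. If $|U_\pm-Q_\pm|<Q_\pm/2+a(w)/2$ for both signs, then

$$U_--U_+\le\tfrac32Q_--\tfrac12Q_++a(w)\le a(w).$$

This implies $\tilde v\le w$, and so $\Delta\le x$. By Lemma 1 and (9), the exceptional probability is $\lesssim e^{-2wk^2}\lesssim e^{-2x}$. Integrating this tail bound gives (3).

*Lower tail.* Let $w$ be a grid point with $(w-v)k^2<-\kappa$. We claim that $\mathrm P(\tilde v=w)\lesssim a(w)/Q_-$. This is trivial if $a(w)>Q_-/8$. Otherwise, suppose that

$$|U_--Q_-|<Q_-/2,\qquad|U_+-Q_+|<Q_+/2+Q_-/8.$$

Since $Q_+\le Q_-/6$, we obtain $U_--U_+>Q_-/8\ge a(w)$, so $\tilde v\ne w$. Lemma 1 and (9) prove the claim.

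Finally, $Q_-\gtrsim k^{1-2\beta}e^{-4vk^2}$. The geometric sum of $a(w)$ over the grid points $w\le v$ is $\lesssim n^{-1}\sqrt k\,e^{66vk^2}$. Summing the claim over $w$ completes the proof. ∎

**Proof of Lemma 4.** Write $Q=\mathrm EZ(\omega)$.

*The term $B$.* As $\hat\omega\ge1$, we may assume $K\ge8T$. Let $\omega\in\mathcal D\cap[2T,K/2]$, so that $Q\gtrsim\omega^{1-2\beta}e^{-v\omega^2}$. If $\hat\omega<\omega$, then one of the events

$$\{\hat k<\omega\},\qquad\{Z(\omega)\le Q/2\},\qquad\{\hat k\ge\omega,\ 2n^{-1}\omega e^{v\omega^2+\Delta_+}\ge Q\}$$

occurs. We bound their probabilities by Lemma 2, by Lemma 1, and by Markov's inequality with (3), respectively. Since $n=K^{2\beta}e^{vK^2}$ and $K\le L$,

$$\mathrm P(\hat\omega<\omega)\lesssim(\omega/L)^\gamma+n^{-1}\omega^{2\beta}e^{2v\omega^2}\lesssim(\omega/K)^\gamma.$$

It follows that $\mathrm P(\hat\omega=k)\lesssim(k/K)^\gamma$ for all $k\in\mathcal D$. Indeed, for $T\le k\le K/4$ take $\omega=2k$. For $k<T$ take $\omega\in\mathcal D\cap[2T,4T)$. For $k>K/4$ there is nothing to prove. Now (6) gives the bound on $B$.

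*The term $V$.* On $\{T\le\hat\omega\le K\}$ we have $K>1$ and $\hat k\ge T$, and

$$n^{-1}\hat\omega e^{\hat v\hat\omega^2}\le n^{-1}Ke^{vK^2+\Delta_+}=K^{1-2\beta}e^{\Delta_+}.$$

By (3), this event contributes $\lesssim K^{1-2\beta}$. On $\{\hat\omega=\omega\}$ with $\omega>K$, Step 3 gives

$$n^{-1}\omega e^{\hat v\omega^2}\le Z(\omega)\mathbf 1\{Z(\omega)\ge\omega/n\}\le2Q+\frac{4n}{\omega}\big(Z(\omega)-Q\big)^2.$$

The last inequality follows by distinguishing $Z(\omega)\le2Q$ from $Z(\omega)>2Q$. By Lemma 1 and (5), the right side has expectation $\lesssim Q+n^{-1}\lesssim\omega^{1-2\beta}+n^{-1}$. Summing over $\omega\in\mathcal D\cap(K,2n^2)$ gives a multiple of $K^{1-2\beta}+n^{-1}\ln n$. This suffices because $K^{1-2\beta}\ge n^{-1+1/(2\beta)}$. ∎

**Preparations for Lemmas 5 and 6.** Let $q(x)=1/(\pi(1+x^2))$ and $f_0=(1-\eta)f_*+\eta q$. Since $\psi_q(t)=e^{-|t|}$, we can fix $\eta>0$ so small that $f_0$ also has the properties in (N). Write $\psi_0=\psi_{f_0}$. We use four facts.

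First, $1+(x-y)^2\le2(1+x^2)(1+y^2)$ and Jensen's inequality give

$$q*\mathrm N(0,u)\ge\frac{q}{2(1+u)},\qquad u\ge0.\tag{10}$$

Second, for $|t|\ge1$, $u\ge0$ and $j=0,1,2$,

$$(1+u)\Big|\frac{d^j}{dt^j}e^{-ut^2/2}\Big|\lesssim(1+ut^2)^3e^{-ut^2/2}\lesssim e^{-ut^2/4}.\tag{11}$$

Third, let $P\in C^2(\mathbb R)$ satisfy $P(-t)=\overline{P(t)}$ and $P,P',P''\in L_1\cap L_2$. Its inverse Fourier transform $p$ is real, and $(1+x^2)p(x)$ is the inverse transform of $P-P''$. Hence

$$\sup|p/q|\lesssim\int(|P|+|P''|),\qquad\|p/q\|\lesssim\|P\|+\|P''\|,\qquad\int p=P(0).\tag{12}$$

Fourth, the total variation distance of two laws is at most half the square root of their $\chi^2$-divergence. Suppose that two laws of the data are at distance at most $1/2$. For elements $z_0,z_1$ of a Hilbert space and any estimator $\hat z$, integration against the minimum of the two densities gives

$$\mathrm E_0\|\hat z-z_0\|^2+\mathrm E_1\|\hat z-z_1\|^2\ge\tfrac14\|z_0-z_1\|^2.\tag{13}$$

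In both proofs, $A\ge2$ is a large constant depending only on the class. Until it is fixed, the implied constants do not depend on it.

**Proof of Lemma 5.** We use Assouad's method. Let $M=\lceil AK\rceil\ge T$. Let $b\not\equiv0$ be smooth and supported in $(0,1)$, with $0\le b\le1$. For signs $\xi=(\xi_M,\dots,\xi_{2M-1})$, define $f_\xi$ by

$$\psi_{f_\xi}(t)=\psi_0(t)+\epsilon M^{-\beta}\sum_{j=M}^{2M-1}\xi_jb(|t|-j).$$

By (N), the inequalities defining $\mathcal F$ hold for a small fixed $\epsilon>0$. Each $f_\xi$ is real and integrates to one. The rapid decay of the Fourier transform of $b$ gives

$$|f_\xi(x)-f_0(x)|\lesssim M^{-\beta}q(x)\Big|\sum_j\xi_je^{ijx}\Big|.$$

For a set $\Xi$ containing at least three quarters of the sign vectors, the last sum is $\lesssim\sqrt{M\ln M}$ uniformly in $x$. This is the bound of Salem and Zygmund (1954). It follows from Hoeffding's inequality at $M^2$ equidistant points of $[0,2\pi)$, because the derivative of the sum has modulus at most $2M^2$. Since $\beta>1/2$, for large $A$ we get $f_\xi\ge\eta q/2$, and hence $f_\xi\in\mathcal F$, for all $\xi\in\Xi$.

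Let $h_\xi=f_\xi*\mathrm N(0,v)$, and let $\xi,\xi'\in\Xi$ differ only in coordinate $j$. By (10)–(12) and (2),

$$n\int\frac{(h_\xi-h_{\xi'})^2}{h_\xi}\lesssim n(1+v)^2\Big\|\frac{h_\xi-h_{\xi'}}q\Big\|^2\lesssim nM^{-2\beta}e^{-vM^2/2}\le A^{-2\beta}.$$

Fix $A$ so large that the two $n$-fold product laws have $\chi^2$-divergence at most $1$.

Apply (13) to the Fourier transforms restricted to $\{j<|t|<j+1\}$. The two risks on this band sum to $\gtrsim M^{-2\beta}$. For each $j$, at least $2^M/4$ of the $2^{M-1}$ pairs which differ only in coordinate $j$ lie in $\Xi$. Averaging over $\Xi$ and summing over the $M$ disjoint bands gives

$$R_n(v)\gtrsim M^{1-2\beta}\asymp K^{1-2\beta}.\qquad∎$$

**Proof of Lemma 6.** *Construction.* Let $M=\lceil AL\rceil$, with $A$ so large that $M\ge2\max\{T,1\}$ and $\psi_0$ obeys the derivative bounds of (N) on $|t|\ge M/2$. Put $c_0=\epsilon/(4A^2)$, where $\epsilon\in(0,1]$ is chosen below. Then $\delta M^2\le\epsilon$.

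Now let $b$ be smooth and supported in $(-1,1)$, with $0\le b\le1$ and $b=1$ on $[-1/2,1/2]$. For independent symmetric signs $\xi=(\xi_j)_{j>M}$, put

$$\theta_\xi(t)=\exp\Big(\frac{i\pi}2\operatorname{sign}(t)\sum_{j>M}\xi_jb(|t|-j)\Big).$$

This function has modulus one, equals $1$ on $[-M,M]$, and has uniformly bounded first and second derivatives. Its mean

$$\theta(t)=\prod_{j>M}\cos\big(\pi b(|t|-j)/2\big)$$

vanishes for $|t|\ge M+1/2$.

Fix a smooth even function $\alpha:\mathbb R\to[0,9]$ which equals $s^2$ for $|s|\le2$ and is constant for $|s|\ge3$. For $l=0,1$, define $f_{l,\xi}$ by

$$\psi_{f_{l,\xi}}(t)=\psi_0(t)\,\theta_\xi(t)\exp\big(-l\delta M^2\alpha(t/M)/2\big).$$

The modulus lies between $e^{-9\epsilon/2}|\psi_0|$ and $|\psi_0|$. We fix $\epsilon$, independently of $A$, so that the inequalities defining $\mathcal F$ hold.

The Fourier transform of $f_{l,\xi}-f_0*\mathrm N(0,l\delta)$ is twice continuously differentiable and vanishes on $[-M,M]$. Together with its first two derivatives, it is $\lesssim|t|^{-\beta}$ in modulus. By (12), the difference has integral zero and modulus $\lesssim M^{1-\beta}q$. By (10), $f_0*\mathrm N(0,l\delta)\ge\eta q/4$. For large $A$ we thus have $f_{l,\xi}\ge\eta q/8$ and $f_{l,\xi}\in\mathcal F$ for all $l$ and $\xi$.

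*The two mixtures are close.* Let $h_{l,\xi}=f_{l,\xi}*\mathrm N(0,v-l\delta)$. As $\theta$ vanishes outside $[-2M,2M]$, the mean density $\bar h=\mathrm E_\xi h_{l,\xi}$ has Fourier transform $\psi_0(t)\theta(t)e^{-vt^2/2}$ for both values of $l$. By (10), $\bar h\gtrsim q/(1+v)$.

Fix $l$, and let $P_\xi$ be the Fourier transform of $p_\xi=h_{l,\xi}-\bar h$. It vanishes on $[-M,M]$. By (11) and $\delta M^2\le1$,

$$(1+v)\big(|P_\xi|+|P_\xi'|+|P_\xi''|\big)(t)\lesssim|t|^{-\beta}e^{-vM^2/4}.$$

With (12), this gives, uniformly in $\xi$,

$$\sup|P_\xi|^2\lesssim M^{-2\beta}e^{-vM^2/2},\qquad\|p_\xi/\bar h\|^2\lesssim M^{1-2\beta}e^{-vM^2/2}.\tag{14}$$

Let $\xi'$ be an independent copy of $\xi$, and put $\zeta=\int p_\xi p_{\xi'}/\bar h$. Note that $1+\zeta=\int h_{l,\xi}h_{l,\xi'}/\bar h\ge0$. Therefore

$$1+\chi^2\big(\mathrm E_\xi h_{l,\xi}^{\otimes n},\,\bar h^{\otimes n}\big)=\mathrm E(1+\zeta)^n\le\mathrm Ee^{n\zeta}.$$

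Condition on $\xi'$, and let $\Gamma$ be the Fourier transform of $p_{\xi'}/\bar h$. Then $\zeta=(2\pi)^{-1}\int P_\xi\overline\Gamma$ has mean zero. Changing $\xi_j$ alters $P_\xi$ only where $||t|-j|<1$. By (14) and the Cauchy–Schwarz inequality, it changes $\zeta$ by at most $d_j$, where

$$d_j^2\lesssim M^{-2\beta}e^{-vM^2/2}\int_{||t|-j|<1}|\Gamma|^2.$$

Each $t$ belongs to at most two of these sets. Hence (14) and (2) yield

$$n^2\sum_jd_j^2\lesssim n^2M^{-2\gamma}e^{-vM^2}\le A^{-2\gamma}.$$

Hoeffding's lemma, applied to the increments of the Doob martingale of $\zeta$, gives

$$\mathrm E_\xi e^{n\zeta}\le\exp\Big(n^2\sum_jd_j^2/8\Big).$$

The passage to infinitely many signs uses martingale convergence and Fatou's lemma. Fix $A$ so large that the $\chi^2$-divergence is at most $1/4$ for both $l$. The two mixtures are then at total variation distance at most $1/2$.

*Separation.* On $[-M,M]$ we have $\psi_{f_{l,\xi}}(t)=\psi_0(t)e^{-l\delta t^2/2}$, which does not depend on $\xi$. Applying (13) to the two mixtures and these restrictions gives

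$$R_n(v)+R_n(v-\delta)\gtrsim\int_{-M}^M|\psi_0(t)|^2\big(1-e^{-\delta t^2/2}\big)^2dt\gtrsim\delta^2\int_{\max\{T,1\}}^Mt^{4-2\beta}dt\gtrsim\delta^2\Lambda(L).\qquad∎$$

**Proof of Theorem 1.** We assume $T\ge2$ and treat $\hat f_{n,I}$ for any $I$ containing $v$. On $\{\hat\omega<T\}$, the projection $\Pi$ and (5) bound the loss by a constant, which is $\lesssim\hat\omega^{1-2\beta}$.

On $\{\hat\omega\ge T\}$, condition on the first two subsamples. The map $\Pi$ is 1-Lipschitz and fixes $\psi(t)$. So, for $|t|\le\hat\omega$, the conditional mean squared error in the Fourier domain is at most

$$m^{-1}e^{\hat vt^2}+|\psi(t)|^2\big(e^{(\hat v-v)t^2/2}-1\big)^2.$$

We use $(e^{x/2}-1)^2\le e^{\max\{x,0\}}\min\{1,x^2\}$, the inequality $\hat\omega\le\hat k$, and Parseval's identity. With $B$ and $V$ from Lemma 4, we obtain

$$\mathrm E\|\hat f_{n,I}-f\|^2\lesssim B+V+\mathcal E\lesssim K^{1-2\beta}+\mathcal E,\tag{15}$$

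where

$$\mathcal E=\mathrm E\Big[\mathbf 1\{\hat k\ge T\}\,e^{\Delta_+}\int_{-\hat k}^{\hat k}|\psi(t)|^2\min\{1,(\hat v-v)^2t^4\}\,dt\Big].$$

It remains to show that $\mathcal E\lesssim G(L)$. By (5), for all $d\ge0$ and $x\ge1$,

$$\int|\psi(t)|^2\min\{1,d^2t^4\}\,dt\lesssim d^2\Lambda(x)+x^{1-2\beta}.\tag{16}$$

On $\{\Delta\ge-\kappa\}$, the integral in $\mathcal E$ is $\lesssim(\kappa^2+\Delta_+^2)G(\hat k)$ by (5). By (3), Lemma 2 and (6), this event contributes at most a multiple of

$$\mathrm EG(\hat k)\le G(L)\,\mathrm E\max\{1,(L/\hat k)^{2\beta-1}\}\lesssim G(L).$$

On $\{\Delta<-\kappa\}$ we have $\Delta_+=0$ and $|\hat v-v|\le v$. If $L<32T$, the contribution is at most $\|\psi\|^2\lesssim G(L)$. Otherwise $n=L^\gamma e^{vL^2}$, and Lemmas 2 and 3 give

$$\mathrm P(\hat k\ge T,\ \Delta<-\kappa)\lesssim e^{-vL^2/4}+n^{-1}L^\gamma e^{70vL^2/256}\lesssim e^{-vL^2/4}.$$

By (16) with $d=v$ and $x=L$, the contribution is

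$$\lesssim(1+v^2L^4)\,e^{-vL^2/4}\,G(L)\lesssim G(L).$$

This proves the risk bound.

We now evaluate $r_n(v)$. For $v>0$, (2) implies $K\le L\le\sqrt\ell$. Suppose that $n^{-1/(2\beta)}\le v\le\ln n$. Either $e^{vK^2}\ge n^{1/4}$, so that $K^2\ge\ell/4$, or $K^{2\beta}\ge n^{3/4}$, so that

$$K^2\ge n^{3/(4\beta)}\gtrsim n^{1/(2\beta)}\ln n\ge\ell.$$

Thus $K\asymp L\asymp\sqrt\ell$. For $v>\ln n$ we have $K=L=\ell=1$. The table follows.

If $v\le n^{-2/\gamma}=n^{-4/(4\beta-1)}$, then $vK^2\le vL^2\le1$. Hence $K\asymp n^{1/(2\beta)}$ and $L\asymp n^{1/\gamma}$. This gives (4) for $\beta>5/2$. For $\beta<5/2$, use $L^{-4}\le G(L)\le K^{1-2\beta}$. For $\beta=5/2$, use $n^{-8/9}\ln n\lesssim n^{-4/5}$. ∎

**Proof of Theorem 2.** Put $d=v_1-v_0$, and let $v\in I$. Then $K_n(v)\ge K_1$ and $L_n(v)\ge L_1$, so the preceding proof gives $\mathcal E\lesssim G(L_1)$. For $\hat f_{n,I}$ we also have $|\hat v-v|\le d$. Hence (3) and (16) give

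$$\mathcal E\lesssim d^2\Lambda(L_1)+L_1^{1-2\beta}\le d^2\Lambda(L_1)+K_1^{1-2\beta}.$$

Inserting the smaller of the two bounds into (15) proves the upper bound over $\mathcal F^*$.

Lemma 5 at $v_1$ gives the lower bound $K_1^{1-2\beta}$ over $\mathcal F$. For $\beta<5/2$ this suffices, because $G(L_1)\le K_1^{1-2\beta}$. For $\beta\ge5/2$, apply also Lemma 6 at $v_1$ with $\delta=c_0\min\{d,L_1^{-2}\}$, and note that $v_1-\delta\in I$. As $\mathcal F\subseteq\mathcal F^*$, both bounds hold for both classes.

The last assertion follows from Theorem 1, since $r_n(v)\le r_n(v_1)$ on $I$. ∎

**Proof of Corollary 1.** If $v_n=o(\ln n)$, the table in Theorem 1 gives

$$\sup_{v\le v_n}r_n(v)\le r_n(\max\{v_n,1\})\to0.$$

Otherwise, $K\le\sqrt\ell$ shows that $K_n(v_n)$ is bounded along a subsequence, and Lemma 5 rules out uniform consistency. For (ii), apply Theorem 2 with $v_0=0$ and $v_1=n^{-2/\gamma}\asymp L_1^{-2}$, and use (4). ∎

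**Proof of Theorem 3.** For $\beta<5/2$, Lemma 5 gives the assertion for every $v>0$. Let $\beta\ge5/2$, and fix a compact interval $J\subset(0,\infty)$. Uniformly on $J$, $L_n(v)$ is of order $\sqrt{\ln n}$. By Lemma 6 there are $c,c'>0$, depending on $J$, such that $\delta_n=c/\ln n$ satisfies

$$R_n(v)+R_n(v-\delta_n)\ge2c'\rho_n$$

for all $v\in J$ and all large $n$.

The density of the observations is pointwise continuous in $v>0$. By Fatou's lemma, $R_n$ is therefore lower semicontinuous on $(0,\infty)$. Hence $A_n=\{v>0:R_n(v)\ge c'\rho_n\}$ is a Borel set.

For large $n$, every interval $J'\subseteq J$ is covered by $A_n$ and $A_n+\delta_n$. Writing $|\cdot|$ for Lebesgue measure, we get $|A_n\cap J'|\ge(|J'|-\delta_n)/2$. It follows that

$$\big|J'\cap\limsup_nA_n\big|\ge|J'|/2$$

for every such $J'$. By Lebesgue's density theorem, $\limsup_nA_n$ contains almost every point of $J$. Countably many intervals $J$ cover $(0,\infty)$, which completes the proof. ∎

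## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381-393.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907-1930.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309-340.

Butucea, C., Matias, C. and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution. *Electron. J. Stat.* **2**, 897-915.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14**, 562-579.

Diggle, P. J. and Hall, P. (1993). A Fourier approach to nonparametric deconvolution of a density estimate. *J. Roy. Statist. Soc. Ser. B* **55**, 523-531.

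Fan, J. (1992). Deconvolution with supersmooth distributions. *Canad. J. Statist.* **20**, 155-169.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122-1170.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102**, 495-506.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6**, 271-292.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statist. Sinica* **16**, 195-211.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91**, 245-301.
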